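\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

\title[Steering Hall MHD flow by small currents]{Steering planar Hall MHD channel flow by small currents in a non-uniform magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Planar ideal incompressible Hall magnetohydrodynamic flow in a periodic channel, with magnetic field perpendicular to the plane, is controlled solely by the Lorentz force of a distributed external current. Such a current can only rearrange the field. Two results are proved for smooth data and for currents which are arbitrarily small in $L^p$, $p<\infty$. At every shear equilibrium with non-constant field, uniformly small perturbations of vorticity and field can be kept small in $L^p$ while the velocity converges faster than exponentially to a shear flow. From every state with non-constant field, the flow can be made asymptotically parallel, and it can be brought asymptotically to rest if its wall circulations vanish.
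\end{abstract}

\maketitle

\section{Introduction}

Hochgerner \cite{H23} combines controlled Lagrangians with double bracket dissipation (\cite{BKMR96}) to construct feedback laws for Lie-Poisson systems on a product $\mathfrak d^*\times\mathfrak g^*$, with the force acting on the second factor. His infinite dimensional example is Hall magnetohydrodynamic (MHD) flow. There the force originates as the Lorentz force $-\mathcal J_{\rm ext}\times B$ of an external current, but the requirement that it have this form is dropped before the feedback is designed. The resulting law is applied to the shear flow $(\sin y,0)$ under a lower bound on the field strength, and convergence of the controlled flow is left open.

We ask what can be achieved in the planar problem if the requirement is kept and, in addition, the current has to be small. A current preserves the coadjoint orbits in both factors and acts on the fluid only by rearranging the field. However long it is applied, it changes the vorticity of a fluid particle by no more than the oscillation of the initial field. In particular, a uniform field of any strength gives no control at all. It turns out that every non-uniform field, however weak, gives a great deal. For smooth data in a periodic channel, and for currents which are arbitrarily small in $L^p$ with $2\le p<\infty$, the results are the following.
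\begin{enumerate}
\item
Theorem~\ref{thm:local} treats an arbitrary shear equilibrium, with no spectral or monotonicity assumption on the profile. Perturbations of vorticity and field which are small in $L^\infty$ can be kept small in $L^p$, while the velocity converges to a shear flow at the rate $\exp(-t^2)$. This holds if, and only if, the equilibrium field is not constant.
\item
Theorem~\ref{thm:global} treats arbitrary initial data with non-constant field. The flow can be steered so that all its limit points are shear flows $(V(y),0)$ with $(V-c)V''\ge0$, for a prescribed constant $c$. In particular, a non-zero flow with vanishing wall circulations can be brought asymptotically to rest if, and only if, the field is not constant.
\end{enumerate}

The main idea is to store the contrast of the field in a fine scale mixture. The velocity depends only on local averages of the field, and in a mixture these averages can be raised or lowered anywhere by moving a small amount of material. The motion is prescribed in the Lagrangian coordinates of the ions, where its cost does not depend on how fine the mixture has become. Near a shear flow this leads to a superlinearly convergent iteration. For large data it is used to imitate a weak additional transport of vorticity, which lowers the energy unless the flow is parallel.

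Several of the tools are known. The approximation of volume preserving flows by permutations of cubes goes back to \cite{S85}, see also \cite{BG03}. Half-turns of rectangles are used as in \cite{D03}, and the routing bound is from \cite{ACG94}. Young measures were used for planar flow in \cite{Ro91}. Lowering the energy by a modified transport velocity is the idea of \cite{VCY89,BKMR96}, and the second variation in Lemma~\ref{lem:descent} is Arnold's (\cite{A66}). Related control and stability results are discussed in Section~\ref{sec:comp}.

The currents constructed here act throughout the interior of the channel and develop ever finer scales. They are chosen on successive time intervals from the state at the beginning of each interval. We obtain neither a continuous static feedback law nor smallness of the current in $L^\infty$.

\section{Hall MHD flow driven by a current}

\subsection{Equations of motion}
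Let $M=(\R/L\pi\mathbb Z)\times[0,W\pi]$, with points $a=(x,y)$ and with area normalized to $1$. We write $\|\cdot\|_r$ for the $L^r(M)$ norm, $\PP$ for the Leray projection, and $w^\perp=(-w_2,w_1)$. A \emph{current} is a smooth, time dependent, divergence free vector field $j$ which vanishes near the walls on bounded time intervals. Let $e$ be the ion charge, $B=e^{-1}b\,e_3$ and $\mathcal J_{\rm ext}=e\,j$. The planar equations of \cite[Section~4]{H23}, with force $-\mathcal J_{\rm ext}\times B$, become
\begin{equation}\label{e:sys}
 \dot u=\PP\big(-u\cdot\nabla u+b\,j^\perp\big),\qquad
 \dot b=-(u+j)\cdot\nabla b ,
\end{equation}
where $u$ is divergence free and tangent to the walls. Smooth solutions are unique by the usual $L^2$ estimate. In terms of $\omega=\curl u$ and $q=\omega+b$, system \eqref{e:sys} says that
\begin{equation}\label{e:vort}
 \dot q+u\cdot\nabla q=0,\qquad \dot b+(u+j)\cdot\nabla b=0
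\end{equation}
and that the circulations along the walls are conserved. The equations are invariant under Galilean transformations in $x$. Since $j^\perp$ is a gradient, they are also invariant under adding a constant to $b$.

\begin{remark}[Sinusoidal shear flow]\label{rem:sin1}
The equilibrium of \cite{H23} is $u_e=(\sin y,0)$, $b_e=\gamma\cos y$, $q_e=-(1-\gamma)\cos y$; we take $0<\gamma<1$. The closed loop equations given there have the solution $q=q_e$, $b=(1+\delta\exp(-t))b_e$. By \eqref{e:vort} a current conserves $\|b\|_\infty$, so that feedback is not produced by any current.
\end{remark}

Let $\Gamma$ be the mean of $u_1$ over the wall $y=0$. Then $u=u[\omega]:=(\Gamma,0)+K\omega$, where $K\omega$ is the divergence free field, tangent to the walls, with curl $\omega$ and no circulation along $y=0$. Up to sign, the adjoint $K^*h$ is a stream function of $\PP h$. Reflection at the walls and the Calder\'on-Zygmund inequality give
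\begin{equation}\label{e:CZ}
 \|Kf\|_{W^{1,r}}\le Cr\|f\|_r,\qquad \|K^*h\|_{W^{1,r}}\le Cr\|h\|_r,\qquad 2\le r<\infty .
\end{equation}
Hence $K$ and $K^*$ map $L^\infty$ boundedly to log-Lipschitz functions, and $K$ is bounded on $L^1$. By compactness, the norm $|f|_*:=\|Kf\|_\infty$ metrizes weak convergence, written $\wto$, on bounded subsets of $L^\infty$. Interpolation between $L^1$ and $C^{2/3}$ gives
\begin{equation}\label{e:interp}
 \|Kf\|_\infty\le C\|Kf\|_1^{1/4}\|f\|_\infty^{3/4}.
\end{equation}

From now on $p\in[2,\infty)$ is fixed. Given $\Gamma$, a \emph{state} is a pair $(q,b)$ of smooth functions. The letter $R$ denotes a bound for $|q|$ and $|b|$; it is preserved by \eqref{e:vort}. Constants $C$ may depend on $M$, $p$, $R$ and $\Gamma$, but never on derivatives of the state.

\subsection{Lagrangian form of the control}
The first lemma is the Wolibner-Yudovich theory (\cite{Y63,MP94}) for particles whose vorticity is a prescribed function of time. Estimates like item (3) are studied in \cite{CJ19}.

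\begin{lemma}\label{lem:lag}
Let $\varpi:[0,t_1]\to L^\infty(M)$ be weakly continuous with $|\varpi|\le2R$.
\begin{enumerate}
\item There is a unique flow $X_t$ of area preserving homeomorphisms, $X_0=\mathrm{id}$, whose velocity is $u(t)=u[\varpi(t)\circ X_t^{-1}]$. It is smooth if $\varpi$ is smooth.
\item If $\varpi_k$ satisfy the same assumptions and $\varpi_k(t)\wto\varpi(t)$ uniformly in $t$, then the flows, their inverses and their velocities converge uniformly to those of $\varpi$.
\item For $r<\infty$ there is $T_r>0$, depending only on $r$, $R$ and $M$, such that $\|\nabla X_t\|_r\le C$ for $t\le T_r$ whenever $\varpi$ is smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
All velocities in question obey a fixed log-Lipschitz bound, so their flows and inverse flows are uniformly H\"older continuous. The field $u[f\circ X^{-1}]\in C^0(M)$ depends continuously on the area preserving map $X$, in the uniform topology, and on $f$, in the weak topology of $\{|f|\le 2R\}$. Schauder's fixed point theorem therefore gives existence. If $\varpi$ is smooth, then $X^{-1}\in C^{m,\beta}$ implies $u\in C^{m+1,\beta}$ and thus $X^{-1}\in C^{m+1,\beta}$. Regularity in time follows from the transport equation for $X^{-1}$.

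For two solutions $X$, $\tilde X$ and a bounded vector field $h$,
\[
 \int h\cdot(u-\tilde u)=\int\varpi\,\big(K^*h\circ X_t-K^*h\circ\tilde X_t\big).
\]
Let $\xi=\int\operatorname{dist}(X_t,\tilde X_t)$. The log-Lipschitz bounds and Jensen's inequality give first $\|u-\tilde u\|_1\le C\xi\log(C/\xi)$ and then $\dot\xi\le C\xi\log(C/\xi)$. Hence $\xi=0$. Compactness and uniqueness imply (2).

By \eqref{e:CZ} there is $c_0>0$ with $\int\exp(c_0|\nabla u|)\le C$. For $rt\le c_0$, Gronwall's and Jensen's inequalities yield
\[
 \int|\nabla X_t|^r\le\int\exp\Big(r\int_0^t|\nabla u(s)|\circ X_s\,ds\Big)
 \le\frac1t\int_0^t\!\!\int\exp\big(rt|\nabla u(s)|\big)\,ds\le C. \qedhere
\]
\end{proof}

A \emph{stirring} is a current $z$ on a compact time interval which vanishes near both ends of the interval. Its flow is denoted by $Z_t$. To \emph{apply} $z$ to a state $(q,b)$ means to take the flow $X_t$ associated to $\varpi(t)=q-b\circ Z_t^{-1}$ and to set
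\[
 q(t)=q\circ X_t^{-1},\qquad b(t)=b\circ Z_t^{-1}\circ X_t^{-1},\qquad j(t)=(\nabla X_t\,z(t))\circ X_t^{-1}.
\]
The velocity of $X_t\circ Z_t$ is $u+j$, so this is a smooth solution of \eqref{e:sys}. Such solutions can be concatenated smoothly. Put $T:=\min(1,T_{2p})$. H\"older's inequality gives
\begin{equation}\label{e:cost}
 \|j(t)\|_p\le C\|z(t)\|_{2p}\qquad\text{for }t\le T.
\end{equation}
Moreover, for every smooth function $\varphi$,
\begin{equation}\label{e:equi}
 \Big|\frac{d}{dt}\int\varphi\,(b\circ Z_t^{-1})\Big|\le R\int|z|\,|\nabla\varphi| .
\end{equation}
Thus, if uniformly bounded stirrings $z_k$ are applied to states $(q_k,b_k)$, a subsequence of $\varpi_k$ converges weakly, uniformly in $t$, and Lemma~\ref{lem:lag}(2) applies. We pass to such subsequences without comment and speak of the \emph{limit flow}.

\subsection{Mixtures and their rearrangement}
A \emph{mixture}, or Young measure, is a measurable family $\nu=(\nu_a)_{a\in M}$ of probability measures on a compact cube $I$. Except in the proof of Lemma~\ref{lem:sample}, $I=[-R,R]$. The barycenter of $\nu$ is $\bar\nu(a)=\int s\,\nu_a(ds)$, and its \emph{law} on $Q\subset M$ is $|Q|^{-1}\int_Q\nu_a\,da$. A function $f$ is identified with the mixture $\delta_{f(a)}$, and a probability measure with a constant mixture.

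We write $f_k\to\nu$ for weak convergence of the associated measures on $M\times I$. Every sequence has a convergent subsequence, and $f_k\to\nu$ implies $f_k\wto\bar\nu$. It also implies $f_k\circ X_k^{-1}\to\nu\circ X^{-1}$ if $X_k$ and $X$ are area preserving homeomorphisms and $X_k\to X$ uniformly.

Let $P_n$ denote averaging over the cells of the regular $n\times n$ grid on $M$. The channel itself is regarded as a rectangle by cutting it along $x=0$.

\begin{lemma}\label{lem:re}
Let $f_k\to\nu$, and let $\nu'$ have the same law as $\nu$ on a rectangle $Q$ of diameter $\ell$. Assume that the mean over $Q$ of the total variation $\|\nu_a-\nu'_a\|$ is at most $\eta$, where $\eta>0$. Then there are stirrings $z_k$ on $[0,1]$, supported in the interior of $Q$, such that
\[
 f_k\circ Z_{k,1}^{-1}\to\nu'\ \text{ on }Q,\qquad \|z_k(t)\|_\infty\le C\ell,\qquad |\operatorname{supp}z_k(t)|\le C\eta|Q| ,
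\]
with an absolute constant $C$.
\end{lemma}

Note that $\eta=2$ is always admissible, and that rectangles with disjoint interiors can be treated simultaneously.

\begin{proof}
After an affine change of variables $Q$ is the unit square. Divide it into $N\times N$ tiles.

\emph{Reduction to a permutation.} Fix a partition of $Q$ into small equal squares $Q'$, and a finite partition of $I$ into small sets $I_l$ whose boundaries are null sets for the common law. Below, $o(1)$ refers to $k\to\infty$, with $N=N(k)$ sufficiently large and such that each $Q'$ is a union of tiles. Color the tiles so that $f_k\in I_l$ on the tiles of color $l$, outside a set of area $o(1)$. Then color $l$ occupies the area $\int_{Q'}\nu_a(I_l)\,da+o(1)$ in $Q'$. By recoloring tiles of total area at most $\eta+o(1)$, these areas can be changed to $\int_{Q'}\nu'_a(I_l)\,da+o(1)$. Since the laws agree, a further recoloring of area $o(1)$ restores the original number of tiles of each color. The new coloring then arises from the old one by a permutation $\pi$ which moves at most $2\eta N^2$ tiles. It suffices to realize $\pi$, outside a set of arbitrarily small area, by a stirring with the stated bounds. The lemma then follows by refining the two partitions slowly as $k\to\infty$.

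\emph{Routing.} Call a product of disjoint exchanges of adjacent tiles a layer. Every permutation of an $N\times N$ grid is a product of at most $3N$ layers (\cite{ACG94}). Mark $m^2\le C\eta N^2$ tiles, including all those moved by $\pi$. Choose at most $3N$ layers which carry the marked tiles to an $m\times m$ corner block, and delete every exchange in which neither tile is marked. This does not affect the paths of the marked tiles. Let $\pi_0$ be the resulting permutation. Then $\pi_0\pi\pi_0^{-1}$ permutes only the corner block, so it is a product of at most $3m$ layers within the block. Hence $\pi=\pi_0^{-1}(\pi_0\pi\pi_0^{-1})\pi_0$ is a product of at most $9N$ layers, each involving at most $2m^2$ tiles.

\emph{Exchanges.} An exchange is a half-turn of the rectangle formed by two tiles, followed by a half-turn of each tile. On $[-1,1]^2$ the Hamiltonian $h_i=(x^{2i}+y^{2i})^{1/i}$ is even and homogeneous of degree two. Its orbits therefore have a common period, namely the area of $\{h_i\le1\}$, and the flow at half the period is $-\mathrm{id}$. Replace $h_i$ by $\chi(h_i)$, where $0\le\chi'\le1$ is compactly supported in $(0,1)$ and equal to $1$ on most of this interval. For large $i$ this gives a smooth compactly supported flow of uniformly bounded speed which performs the half-turn outside an arbitrarily small set. After scaling, and after a smooth change of time, a layer is performed in time $1/(9N)$ with speed at most $C$ and with support in the tiles involved.
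\end{proof}

\section{Stabilization of arbitrary shear flows}

\subsection{The correction step}
Fix a smooth shear flow $v=u[\zeta]$ with $\zeta=\zeta(y)$ and $\|\zeta\|_{C^1}\le R$. Fix also $s_-<s_+$, and put $I_-=(-\infty,s_-)$, $I_+=(s_+,\infty)$ and $d=s_+-s_-$. In this section constants may also depend on $d$.

A state $(q,b)$ is called \emph{$(\alpha,\theta)$-close to $v$} if, for some $n\ge1/\alpha$, the function $g=q-P_nb-\zeta$ and the field $b$ satisfy
\[
 \int g=0,\qquad \|g\|_1<\alpha,\qquad \|g\|_\infty<\alpha^{1/8},\qquad P_n\mathbf 1_{\{b\in I_\pm\}}\ge\theta .
\]
The last condition says that every cell holds a supply of both high and low values of the field.

\begin{proposition}\label{prop:step}
Let $\kappa=1/(8p)$. There are $C$ and $\alpha_*>0$, independent of $\theta$ and $\zeta$, with the following property. If $\alpha\le\alpha_*$ and $\theta':=\theta-2\alpha^{1/8}/d>0$, then every $(\alpha,\theta)$-close state can be steered in unit time, by applying a stirring, to an $(\alpha^{1+\kappa},\theta')$-close state. During this time
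\[
 \|j(t)\|_p+\|u(t)-v\|_\infty\le C\alpha^\kappa .
\]
\end{proposition}

\begin{proof}
\emph{The target mixture.} Let $\nu_a$ be the law of $b$ on the cell containing $a$, and let $\nu_a^\pm$ be its normalized restrictions to $I_\pm$. If $g=0$ put $\nu'=\nu$. Otherwise let $g_\pm$ be the positive and negative parts of $g$, and define
\begin{align*}
 m(a,a')&=\frac{g_+(a)\,g_-(a')}{\|g_+\|_1\,\big(\bar\nu^+(a')-\bar\nu^-(a)\big)},\\
 \nu'_a&=\nu_a+\int m(a,a')\,(\nu^+_{a'}-\nu^-_a)\,da'+\int m(a',a)\,(\nu^-_{a'}-\nu^+_a)\,da' .
\end{align*}
Thus low values at points where $g>0$ are traded for high values at points where $g<0$. The mass removed from $\nu_a$ is at most $|g(a)|/d<\theta$, so $\nu'$ is a mixture. The two integrals cancel upon integration in $a$, so $\nu'$ and $\nu$ have the same law on $M$. Since $\|g_+\|_1=\|g_-\|_1$,
\begin{equation}\label{e:target}
 \bar\nu'=P_nb+g=q-\zeta,\qquad \int\|\nu'_a-\nu_a\|\,da\le 2\alpha/d,\qquad \nu'_a(I_\pm)\ge\theta-\alpha^{1/8}/d .
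\end{equation}

\emph{The current.} Let $\tau=\alpha^{3\kappa}$, and choose $\alpha_*$ so small that $\tau\le\min(T,T_{2/\kappa})$. On $[0,\tau/2]$ use Lemma~\ref{lem:re} in every cell to pass from the constant sequence $b$ to $\nu$. On $[\tau/2,\tau]$ use it in $M$ to pass from $\nu$ to $\nu'$. Extend the resulting stirrings $z_k$ by zero to $[0,1]$ and apply them to $(q,b)$. Since $1/n\le\alpha$,
\begin{equation}\label{e:zr}
 \|z_k(t)\|_r\le C\alpha^{1/r}/\tau,\qquad 1\le r\le\infty .
\end{equation}
By \eqref{e:cost}, $\|j_k\|_p\le C\alpha^{4\kappa-3\kappa}=C\alpha^\kappa$.

\emph{The velocity.} As $\zeta$ depends only on $y$ and $v$ is horizontal, every area preserving flow $X$ with velocity $u$ satisfies
\begin{equation}\label{e:disp}
 \|\zeta\circ X_t-\zeta\|_r=\|\zeta\circ X_t^{-1}-\zeta\|_r\le R\int_0^t\|u-v\|_r\,ds,\qquad r=1,\infty .
\end{equation}
Let $t\le\tau$, $\|h\|_\infty\le1$ and $\Phi=K^*h\circ X_{k,t}$. By \eqref{e:CZ} and Lemma~\ref{lem:lag}(3), $\|\Phi\|_\infty+\|\nabla\Phi\|_{1/\kappa}\le C$. Now
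\[
 \int h\cdot(u_k-v)=\int\Phi\,\Big[g+(P_nb-b)+(b-b\circ Z_{k,t}^{-1})+(\zeta-\zeta\circ X_{k,t})\Big].
\]
The first term is at most $C\alpha$. The second is at most $C/n$, by Poincar\'e's inequality on the cells. The third is at most $C\alpha^{1-\kappa}$, by \eqref{e:equi} and \eqref{e:zr} with $1/r=1-\kappa$. The fourth is bounded by \eqref{e:disp}. Gronwall's inequality gives $\|u_k-v\|_1\le C\alpha^{1-\kappa}$ on $[0,\tau]$.

Let $X$ be the limit flow and $u$ its velocity. For $t\ge\tau$ we have $\varpi(t)=q-\bar\nu'=\zeta$. Hence $u-v=K(\zeta\circ X_t^{-1}-\zeta)$, and $\|u-v\|_1\le C\int_0^t\|u-v\|_1\,ds$ by \eqref{e:disp}. Gronwall's inequality and \eqref{e:interp} yield
\begin{equation}\label{e:gain}
 \int_0^1\|u-v\|_1\,dt\le C\tau\alpha^{1-\kappa}=C\alpha^{1+2\kappa},\qquad
 \sup_{t\le1}\|u-v\|_\infty\le C\alpha^{(1-\kappa)/4}.
\end{equation}
Since $\kappa\le1/16$ and $u_k\to u$ uniformly, $\|u_k-v\|_\infty\le C\alpha^\kappa$ for large $k$.

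\emph{The final state.} Let $\alpha'=\alpha^{1+\kappa}$ and $g'=\zeta\circ X_1^{-1}-\zeta$. If $\alpha_*$ is small, \eqref{e:disp} and \eqref{e:gain} give $\|g'\|_1<\alpha'$ and $\|g'\|_\infty<(\alpha')^{1/8}$. At time $1$, the functions $q_k(1)$ converge uniformly to $q\circ X_1^{-1}$, and $b_k(1)\to\nu'\circ X_1^{-1}$. The barycenter of this mixture is the continuous function $q\circ X_1^{-1}-\zeta-g'$. Choose first $n'\ge1/\alpha'$ and then $k$ large. Then $q_k(1)-P_{n'}b_k(1)-\zeta$ is uniformly as close to $g'$ as we wish, and its integral is still zero. Finally, the sets $I_\pm$ are open, so \eqref{e:target} implies $P_{n'}\mathbf 1_{\{b_k(1)\in I_\pm\}}\ge\theta'$ for large $k$.
\end{proof}

\subsection{Stability and convergence}
Smooth functions $u_e=(U(y),0)$ and $b_e=b_e(y)$ form an equilibrium of \eqref{e:sys} with $j=0$. Write $\omega_e=-U'$ and $q_e=\omega_e+b_e$.

\begin{theorem}\label{thm:local}
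Let $2\le p<\infty$. The following are equivalent.
\begin{enumerate}
\item The field $b_e$ is not constant.
\item For every $\eps>0$ there is $\delta>0$ such that, for all smooth initial data with $\|\omega_0-\omega_e\|_\infty+\|b_0-b_e\|_\infty<\delta$, there are a current $j$ and a smooth shear flow $v$ for which \eqref{e:sys} has a global smooth solution with
\begin{align}
 \|\omega(t)-\omega_e\|_p+\|b(t)-b_e\|_p&\le\eps,\label{e:stab}\\
 \|u(t)-v\|_\infty+\|j(t)\|_p&\le\eps\exp(-t^2)\label{e:conv}
\end{align}
for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $b_e$ is constant. Take $b_0=b_e$ and a velocity $u_0$ which is not a shear flow. Whatever the current, $u$ solves the free Euler equations. The energy estimate gives $\|u(t)-v\|_2\ge\exp(-t\|\nabla v\|_\infty)\|u_0-v\|_2$ for every smooth shear flow $v$, which excludes \eqref{e:conv}.

Suppose now that $b_e$ is not constant. By \eqref{e:vort}, for every shear flow $v$,
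\[
 \frac{d}{dt}\Big(\|q-q_e\|_p+\|b-b_e\|_p\Big)\le\big(\|q_e'\|_\infty+\|b_e'\|_\infty\big)\big(\|u-v\|_\infty+\|j\|_p\big).
\]
So \eqref{e:stab} follows from \eqref{e:conv} after $\eps$ and $\delta$ are reduced. It thus suffices to show that every sequence of states $(q_k,b_k)$ converging uniformly to $(q_e,b_e)$ has a member for which \eqref{e:conv} can be achieved. By Galilean invariance we may take $\Gamma=0$ throughout. Let $R$ be large compared with the $C^1$ norms of $q_e$ and $b_e$. Let $\mu$ be the law of $b_e$ on $M$, and choose $s_-<s_+$ with $\mu(I_\pm)>0$.

We first create the supply needed in Proposition~\ref{prop:step}, in a way which keeps the limit flow parallel. Let $0<\eta<1$. The law of $b_e$ on the strip $Q=[0,\eta L\pi]\times[0,W\pi]$ is also $\mu$. Lemma~\ref{lem:re} gives stirrings $z_k$ on $[0,T]$, supported in $Q$, with $|z_k|\le C$ and $b_e\circ Z_{k,T}^{-1}\to\mu$ on $Q$. Compress them horizontally by setting
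\[
 \tilde z_k(t,x,y)=\big(k^{-1}(z_k)_1,\,(z_k)_2\big)(t,kx,y).
\]
These are stirrings, bounded by $C$ and supported in sets of area $\eta$. Their flows carry $b_e$ to $(b_e\circ Z_{k,t}^{-1})(kx,y)$. Apply $\tilde z_k$ to $(q_k,b_k)$. Then $\|j_k\|_p\le C\eta^{1/(2p)}$.

The compression averages over $x$ as $k\to\infty$. Hence the limit $\varpi(t)$ depends only on $y$ and satisfies $|\varpi(t)-\omega_e|\le2R\eta$. By uniqueness in Lemma~\ref{lem:lag}, the limit flow is the horizontal flow with velocity $u[\varpi(t)]$. Consequently
\[
 q_k(T)\to q_e\ \text{ uniformly},\qquad b_k(T)\to(1-\eta)\delta_{b_e}+\eta\mu .
\]
Define $v_k=u[\zeta_k]$ by
\[
 \zeta_k=\omega_e+\eta\Big(b_e-\int b_e\Big)+\int(q_k-b_k-\omega_e),
\]
and let $\theta=\frac\eta2\min_\pm\mu(I_\pm)$. Given any $\alpha_0>0$, the state at time $T$ is $(\alpha_0,\theta)$-close to $v_k$ for large $k$. Moreover, $\|u_k-v_k\|_\infty\le C\eta$ on $[0,T]$ for large $k$.

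Choose $\eta$ so small that these bounds give \eqref{e:conv} on $[0,T]$. Then put $\alpha_i=\alpha_0^{(1+\kappa)^i}$, and choose $\alpha_0\le\alpha_*$ so small that
\[
 \sum_{i\ge0}2\alpha_i^{1/8}/d<\theta,\qquad C\alpha_i^\kappa\le\eps\exp\big(-(i+2)^2\big)\quad\text{for all }i\ge0 .
\]
Finally fix a large $k$ and iterate Proposition~\ref{prop:step} with $v=v_k$ on the intervals $[T+i,T+i+1]$.
\end{proof}

\begin{remark}[Sinusoidal shear flow]\label{rem:sin2}
Theorem~\ref{thm:local} applies to the equilibrium of Remark~\ref{rem:sin1} for all $L$, $W$ and $0<\gamma<1$. One cannot require $v=u_e$. Indeed, for the data $(1-\delta)(u_e,b_e)$ and any current, $\|\omega(t)\|_\infty\le\|q_0\|_\infty+\|b_0\|_\infty=1-\delta$, whereas $\|\omega_e\|_\infty=1$.
\end{remark}

\section{Energy dissipation for arbitrary initial data}

Let $E(u)=\frac12\|u\|_2^2$. For a Lipschitz profile $V$, the inequality $VV''\ge0$ is understood in the sense of distributions. Equivalently,
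\begin{equation}\label{e:S}
 \int V'\,(\chi^2V)'\,dy\le0\qquad\text{for all }\chi\in C_c^\infty(0,W\pi).
\end{equation}
Let $\cS$ be the set of shear flows $(V(y),0)$ with $V(0)=\Gamma$, $|V'|\le R$ and \eqref{e:S}. It contains $(\Gamma,0)$. It is compact in $C^0(M)$ because $\int\chi^2V'^2$ is lower semicontinuous.

\subsection{Dissipation by weak transport}
Let $w$ be a smooth divergence free field which vanishes on the walls, and let $\sigma\in C_c^\infty(0,T)$. Consider the auxiliary equation
\begin{equation}\label{e:aux}
 \dot q+(v+\sigma w)\cdot\nabla q=0,\qquad v=u[q].
\end{equation}
For $q_0\in L^\infty$ it has a solution $q(t)=q_0\circ X_t^{-1}$, where $X_t$ is the flow of $v+\sigma w$, by the fixed point argument of Lemma~\ref{lem:lag}.

\begin{lemma}\label{lem:descent}
Let $|q_0|\le R$ and $v_0=u[q_0]\notin\cS$. Then there is a field $w$ as above such that $E(v(T))<E(v_0)$ for suitable $\sigma$ of arbitrarily small $C^1$ norm.
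\end{lemma}

\begin{proof}
In this proof constants may depend on $w$. Write $v=\nabla^\perp\psi$, and let $S$ be the symmetric part of $\nabla w$. Equation \eqref{e:aux} reads $\dot v=-\PP(v\cdot\nabla v)-\sigma\PP(qw^\perp)$. Using $v\cdot\nabla v=qv^\perp+\nabla|v|^2/2$ we obtain
\begin{equation}\label{e:EN}
 \frac{d}{dt}E(v)=\sigma N(v),\qquad \frac{d}{dt}N(v)=F(v)+\sigma H(v),
\end{equation}
where
\begin{align*}
 N(v)&=-\int v\cdot Sv=-\int q\,w\cdot\nabla\psi,\qquad F(v)=2\int\PP(Sv)\cdot(v\cdot\nabla v),\\
 H(v)&=2\int\PP(Sv)\cdot qw^\perp=\|\PP(qw^\perp)\|_2^2-\int q\,(w\cdot\nabla)^2\psi .
\end{align*}
For smooth $q$, the two expressions for $H$ are the derivatives of the two expressions for $N$ along $\dot q=-w\cdot\nabla q$. They agree for all $q\in L^2$ by density.

On the set $\{u[q]:|q|\le R\}$ with the $L^2$ metric, $N$ and $H$ are continuous and $F$ is Lipschitz. For the last claim, expand $F(v)-F(\tilde v)$ trilinearly, integrate by parts in the term containing $\nabla(v-\tilde v)$, and use that $v$, $\tilde v$, $\PP(Sv)$ and $\PP(S\tilde v)$ are bounded in $W^{1,4}$.

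\emph{Choice of $w$.} We claim that $H(v_0)<0$ for some $w$. Let $w_k=\nabla^\perp\phi_k$, where $\phi_k\to0$ uniformly and $\nabla\phi_k$ is bounded. Then $\PP(q_0w_k^\perp)\to0$ in $L^2$. For smooth $q_0$ this holds because $\PP(q_0w_k^\perp)=\PP(\phi_k\nabla q_0)$, and in general it follows by density. For $\phi_k=k^{-1}\cos ky$ with $k\in\mathbb N/W$ we get
\[
 H(v_0)\to-\frac12\int\Delta\psi\;\partial_x^2\psi=-\frac12\|\nabla\partial_x\psi\|_2^2 ,
\]
since $\partial_x\psi=0$ on the walls. The limit is negative unless $v_0$ is a shear flow $(V(y),0)$. In that case take $\phi_k=k^{-1}\chi(y)\cos kx$ with $k\in2\mathbb N/L$. The mean over $x$ of $(w_k\cdot\nabla)^2\psi$ is $\frac12(\chi^2\psi')'$, and $\psi'=-V$. Hence $H(v_0)\to-\frac12\int_M V'(\chi^2V)'$, which is negative for some $\chi$ because $v_0\notin\cS$. Fix $w$ with $H(v_0)<0$.

\emph{Choice of $\sigma$.} Let $v^0$ be the solution with $\sigma=0$, and let $\xi=\|v-v^0\|_2$. We use Yudovich's argument (\cite{Y63}). By \eqref{e:CZ}, $\int|\nabla v^0||v-v^0|^2\le Cr\xi^{2-2/r}$ for $r\ge2$. Optimizing in $r$ turns the energy estimate into $\dot\xi\le C\xi\log(C/\xi)+C|\sigma|$. Thus, for small $\sigma$,
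\begin{equation}\label{e:yud}
 \|v(t)-v^0(t)\|_2\le C\|\sigma\|_{L^1}^{\exp(-Ct)} .
\end{equation}

Suppose first that $N(v^0(t))$ does not vanish identically on $[0,T]$. Choose $\sigma_0$ with $\int\sigma_0N(v^0)\,dt<0$ and let $\sigma=\tau\sigma_0$. By \eqref{e:EN} and \eqref{e:yud} the energy changes by $\tau\int\sigma_0N(v^0)\,dt+o(\tau)$, which is negative for small $\tau>0$.

Otherwise $N(v^0(t))=0$, and hence $F(v^0(t))=0$, on $[0,T]$. Let $\sigma(t)=\tau^2\sigma_0(t/\tau)$, where $0\le\sigma_0\in C_c^\infty(0,1)$ has integral $1$. Then $\|\sigma\|_{C^1}=O(\tau)$ and $\|\sigma\|_{L^1}=\tau^3$. Since $\tau^{-C\tau}\to1$, estimate \eqref{e:yud} gives $F(v(t))=O(\tau^3)$ for $t\le\tau$. By \eqref{e:EN},
\[
 N(v(t))=\big(H(v_0)+o(1)\big)\int_0^t\sigma\,ds+O(\tau^4)\qquad\text{for }t\le\tau .
\]
Therefore $E(v(T))-E(v_0)=\frac12H(v_0)\tau^6+o(\tau^6)<0$ for small $\tau$.
\end{proof}

\subsection{Realization by currents}
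In this subsection all fields $b$ have the same law $\mu$ on $M$, which has mean zero and is not a point mass. The signed measure
\[
 \rho(ds)=\frac{s\,\mu(ds)}{\int s^2\,d\mu}
\]
has mass $0$ and first moment $1$, and $|\rho|\le A\mu$ for a constant $A$. The next lemma distributes a sample of the field over the channel. If the local averages of the field vanish, they do so throughout the process.

\begin{lemma}\label{lem:sample}
Let $b_k\to\nu$ and $0<\eta<1$. There are uniformly bounded stirrings on $[0,T]$ with $\|z_k(t)\|_{2p}\le C\eta^{1/(2p)}$ and $b_k\circ Z_{k,T}^{-1}\to(1-\eta)\nu+\eta\mu$. If $\bar\nu=0$, they can be chosen so that $b_k\circ Z_{k,t}^{-1}\wto0$ uniformly in $t$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:re} to the identity map of the rectangle $M$. It gives stirrings with the stated bounds whose flows $Z^i$ satisfy $(Z^i_T)^{-1}\to(1-\eta)\delta_a+\eta\,da'$ as mixtures with values in $M$. Thus $f\circ(Z^i_T)^{-1}\wto(1-\eta)f+\eta\int f$ for continuous $f$. This extends to bounded measurable $f$ because the flows preserve area. Taking $f(a)=\int\varphi\,d\nu_a$ with $\varphi\in C(I)$ shows that $\nu\circ(Z^i_T)^{-1}\to(1-\eta)\nu+\eta\mu$. For fixed $i$ we have $b_k\circ(Z^i_t)^{-1}\to\nu\circ(Z^i_t)^{-1}$ uniformly in $t$, and this limit has barycenter $\bar\nu\circ(Z^i_t)^{-1}$. Now let $i=i(k)$ tend to infinity slowly.
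\end{proof}

\begin{lemma}\label{lem:track}
Let $b_k\to\nu$ with $\bar\nu=0$ and $\nu_a\ge\eta\mu$ for almost all $a$. Let $G:[0,T]\to L^\infty(M)$ be Lipschitz with constant $\lambda$, where $0<\lambda\le\eta/(2A)$, and assume $G(0)=0$ and $\int G(t)=0$. Then there are stirrings on $[0,T]$ with $\|z_k(t)\|_\infty\le CA\lambda/\eta$ and $b_k\circ Z_{k,t}^{-1}\wto G(t)$ uniformly in $t$.
\end{lemma}

\begin{proof}
For $|f|\le\eta/A$, the family $\nu+f\rho$ is a mixture with barycenter $f$. Note that $|G|\le\eta/(2A)$ as $T\le1$. Divide $[0,T]$ into steps of small length $\tau$, and let $n=\lfloor\eta/(20A\lambda\tau)\rfloor$. The increment $h$ of $G$ over one step has mean zero and satisfies $|h|\le\lambda\tau$.

We decompose $h=h_0+\dots+h_4$ as follows. Let $h_0=h-P_nh$. Write $P_nh$ as its row means plus a remainder. The remainder has sum zero along each row, and the function given by the row means has sum zero along each column. A finite sequence with sum zero equals $\sum_i\Sigma_i(\delta_i-\delta_{i+1})$, where $\Sigma_i$ are its partial sums. Separating even and odd $i$, for rows and for columns, gives $h_1,\dots,h_4$. Each $h_l$ is bounded by $2n\lambda\tau\le\eta/(10A)$. Each has mean zero on all rectangles of a partition of $M$ into cells and pairs of adjacent cells.

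By Lemma~\ref{lem:re} we can therefore add $h_0\rho,\dots,h_4\rho$ to the mixture $\nu+G(t)\rho$ one after the other. Each addition takes time $\tau/5$ and speed at most $C/(n\tau)\le CA\lambda/\eta$. This gives the asserted convergence at all multiples of $\tau$. Let $\tau=\tau(k)$ tend to zero slowly, and use \eqref{e:equi} for the times in between.
\end{proof}

Let $D(u)$ be the $L^2$ distance from $u$ to $\cS$. By \eqref{e:sys},
\begin{equation}\label{e:work}
 \Big|\frac{d}{dt}E(u)\Big|\le C\|j\|_p .
\end{equation}

\begin{proposition}\label{prop:moves}
For every $\eps>0$ there are $\delta_1(\eps),\delta_2(\eps)>0$ such that the following can be achieved by successively applying stirrings with $\|j(t)\|_p\le\eps$.
\begin{enumerate}
\item Every state can be steered in finite time to states with arbitrarily small $|b|_*$.
\item If initially $|b|_*\le\delta_1(\eps)$, this can be done in time $T$.
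\item If initially $|b|_*\le\delta_2(\eps)$ and $D(u)\ge\eps$, it can be done in time $3T$, with final energy at most $E(u)-\delta_2(\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $n$ and $\eta$ with $C(1/n+\eta^{1/(2p)})\le\eps$, where $C$ is large enough to cover the uses of \eqref{e:cost} below.

(1) Start from a constant sequence and apply Lemma~\ref{lem:sample} repeatedly. Each round replaces the limiting barycenter $\bar\nu$ by $(1-\eta)\bar\nu\circ X_T^{-1}$, where $X$ is the limit flow. After $i$ rounds $|\bar\nu|\le(1-\eta)^iR$. Take $i$ and then $k$ large.

(2) Choose $\delta_1$ so that $|b|_*\le\delta_1$ implies $|P_nb|\le\eta/A$. By Lemma~\ref{lem:re}, pass first from $b$ to the mixture $\nu$ of its laws on the cells, and then to
\[
 \nu'=(1-\eta)\big(\nu-(P_nb)\rho\big)+\eta\mu .
\]
This mixture has law $\mu$ and barycenter $0$. Also $\nu'\ge(1-\eta)\nu$, so $\|\nu'_a-\nu_a\|\le2\eta$. Hence the currents obey the required bound and $b_k(T)\wto0$.

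(3) Otherwise there are states $(q_k,b_k)$ for which the assertion fails with $\delta_2=1/k$. We may assume $q_k\wto q$ and $b_k\to\nu$. Then $\bar\nu=0$ and $u_k\to u[q]\notin\cS$. Apply the stirrings of Lemma~\ref{lem:sample}. The limit flow is the free Euler flow starting from $u[q]$. It conserves energy. It does not reach $\cS$, because the elements of $\cS$ are steady and solutions with bounded vorticity are unique backward in time. At time $T$ we thus have $q_k(T)\wto q_0$ and $b_k(T)\to\nu^0$, where
\[
 u[q_0]\notin\cS,\qquad E(u[q_0])=E(u[q]),\qquad \bar\nu^0=0,\qquad \nu^0\ge\eta\mu .
\]
Take $w$ and $\sigma$ from Lemma~\ref{lem:descent}, let $X_t$ be the flow of \eqref{e:aux}, and put $G(t)=-\sigma(t)(\curl w)\circ X_t$. Then $\int G(t)=0$, and the Lipschitz constant of $G$ tends to zero with $\|\sigma\|_{C^1}$. For small $\sigma$, Lemma~\ref{lem:track} therefore yields currents with $\|j_k\|_p\le\eps$ on the second time interval. The limit is $\varpi=q_0-G$, and $u[\varpi(t)\circ X_t^{-1}]=v+\sigma w$. By uniqueness in Lemma~\ref{lem:lag} the limit flow is $X$. Since $\sigma(T)=0$, it follows that
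\[
 b_k(2T)\wto0,\qquad \lim_k E(u_k(2T))<\lim_k E(u_k(0)).
\]
On $[2T,3T]$ use item (2), with a bound on the current which tends to zero as $k\to\infty$. By \eqref{e:work} the total loss of energy is bounded away from zero for large $k$. This contradicts the choice of the states.
\end{proof}

\subsection{Convergence to parallel flow}

\begin{theorem}\label{thm:global}
Let $(u_0,b_0)$ be smooth initial data with $b_0$ not constant. Let $2\le p<\infty$, $\eps>0$ and $c\in\R$. Then there is a current with
\[
 \sup_{t\ge0}\|j(t)\|_p\le\eps,\qquad \lim_{t\to\infty}\|j(t)\|_p=0
\]
for which \eqref{e:sys} has a global smooth solution with the following properties.
\begin{enumerate}
\item The trajectory $u(t)$ is precompact in $C^0(M)$. Each of its limit points as $t\to\infty$ is a Lipschitz shear flow $(V(y),0)$ with $(V-c)V''\ge0$.
\item If $\int\omega_0=0$ and $c=\Gamma$, then $u(t)\to(\Gamma,0)$ uniformly.
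\end{enumerate}
\end{theorem}

\begin{proof}
By the invariances of \eqref{e:sys} we may assume $c=0$ and $\int b_0=0$. Let $\eps_i=2^{-i}\eps$. The current is built in rounds $n=1,2,\dots$, and round $n$ starts from a state with
\[
 |b|_*\le\min\big(\delta_1(\eps_n),\delta_2(\eps_1),\dots,\delta_2(\eps_n)\big).
\]
For $n=1$ this is arranged by Proposition~\ref{prop:moves}(1). If $D(u)<\eps_n$ at the start of round $n$, use Proposition~\ref{prop:moves}(2) with $\eps_n$. Otherwise let $i\le n$ be the least positive index with $D(u)\ge\eps_i$, and use Proposition~\ref{prop:moves}(3) with $\eps_i$. In both cases the final state can be made to satisfy the requirement of round $n+1$.

By \eqref{e:work}, rounds of the first kind raise the energy by at most $C\sum\eps_n<\infty$ in total. A round of the second kind lowers it by at least $\delta_2(\eps_i)$. As $E\ge0$, each index $i$ occurs only finitely often. Hence $\|j(t)\|_p\to0$, and $D(u)\to0$ along the starting times of the rounds. Every $v\in\cS$ is a steady Euler flow with $|\nabla v|\le R$, so
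\[
 \frac{d}{dt}\|u-v\|_2\le R\|u-v\|_2+R\|j\|_2 .
\]
The rounds last between $T$ and $3T$, whence $D(u(t))\to0$ as $t\to\infty$. The trajectory is precompact because $|\omega|\le2R$, and $\cS$ is closed. This proves (1).

In case (2) both wall circulations vanish in the chosen frame, so every limit profile has $V(0)=V(W\pi)=0$. Since $(V^2)''=2V'^2+2VV''\ge0$, the function $V^2$ is convex, and therefore $V=0$.
\end{proof}

If $b_0$ is constant, the kinetic energy is conserved under every current. Thus a non-zero flow with vanishing wall circulations can be brought asymptotically to rest if, and only if, $b_0$ is not constant.

\begin{remark}[Sinusoidal shear flow]
For integer $W$, Theorem~\ref{thm:global}(2) brings the equilibrium of Remark~\ref{rem:sin1} asymptotically to rest. For $\gamma\ne1/2$ no current can achieve this in $H^1$, because $\|\omega(t)\|_2\ge\big|\|q_e\|_2-\|b_e\|_2\big|=|1-2\gamma|\,\|\cos y\|_2$. The formation of fine scales is therefore unavoidable in general.
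\end{remark}

\section{Comparison to other control and stability results}\label{sec:comp}

The closest earlier work is \cite{H23}, together with the treatment of charged fluids in \cite{H21}. The feedback of \cite{H23} is an explicit static law, and its stability estimate involves only the $H^1$ norm of the perturbation. Theorem~\ref{thm:local} has neither of these features, and it does not decide whether that particular closed loop converges. On the other hand, \cite{H23} treats one profile under the condition $(1-\gamma)^{-1}L^{-2}+W^{-2}>1$, with a force which no current produces. Theorem~\ref{thm:local} covers every smooth profile and every non-constant field $b_e(y)$, uses only the Lorentz force, and gives convergence of the velocity. Theorem~\ref{thm:global} has no counterpart there.

Large data results for related systems rely on actuators which are not bound by the Casimir functions. This applies to boundary stabilization of the Euler equations (\cite{C99}) and to exact controllability of ideal planar MHD with in-plane field (\cite{RW21,R23}). It also applies to approximate controllability of viscous Boussinesq flow by a heat source (\cite{NR24}) and of viscous resistive MHD by two localized forces (\cite{LTW26}). These controls are localized, unlike ours, but they are not required to be small. Shnirelman \cite{S99} steers ideal flows by small body forces, which may create vorticity. In the present setting the controls are small and conserve the distributions of both $q$ and $b$.

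Without control, asymptotic stability of shear flows with periodic $x$ is known for Gevrey perturbations of Couette flow and of classes of linearly stable monotone profiles (\cite{BM15,IJ23,MZ24}). For perturbations whose vorticity is merely small in $L^\infty$ it fails even at Couette flow, owing to nearby non-parallel steady states (\cite{LZ11}). The recent result \cite{GL26} reaches this regularity for a class of profiles in the infinite channel, where the perturbation escapes downstream. Theorem~\ref{thm:local} shows that in the periodic channel a small current in a non-uniform field yields convergence for smooth perturbations of this size, even at linearly unstable profiles.

It remains open whether the currents can be taken small in $L^\infty$, and whether the limit in Theorem~\ref{thm:global}(1) can always be made a single shear flow when $\int\omega_0\ne0$.

\end{document}
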